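\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,dsfont,fullpage,natbib}
\newcommand{\one}{\mathds{1}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Diag}{\operatorname{Diag}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A short proof of corrected error bounds for direct\\ covariance matrix estimation with compositional data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Microbiome studies record the proportions of $p$ microbes, whereas the parameter of interest is often the covariance matrix of their unobserved log abundances. Molstad, Ekvall, and Suder estimate this matrix by penalized least squares under a lower bound on its eigenvalues, and state error bounds for sub-Gaussian log abundances with $o(p)$ nonzero covariances per row. We show that these bounds are false in the generality stated: the error can exceed them by a power of $p$. We then give a short proof of a corrected result, for one or several populations at once, using one orthogonal projection and the triangle inequality. The stated rate holds under two further conditions: the variances exceed the eigenvalue bound by a constant, and there are $O(p^{3/2})$ nonzero covariances in total. The order $p^{3/2}$ cannot be increased. If the eigenvalue constraint is dropped or is inactive, neither further condition is needed.
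\end{abstract}

\section{Introduction}

Sequencing a microbial community reveals the share of each microbe, but not its amount. In the usual model for such data \citep{aitchison}, a latent vector $W\in(0,\infty)^p$ is observed only through the composition $X=W/\sum_kW_k$, and the target is the basis covariance matrix $\Omega^*=\mathrm{Cov}(\log W)$. The distribution of $X$ determines the variation matrix, with entries $\Theta^*_{jk}=\mathrm{Var}\{\log(X_j/X_k)\}$, and
\[
\Theta^*=\omega^*\one_p^\top+\one_p\omega^{*\top}-2\Omega^*,\qquad \omega^*=\mathrm{diag}(\Omega^*).
\]
Let $\widehat\Theta_{jk}$ be the sample variance, with divisor $n$, of $\log(X_j/X_k)$ over $n$ independent observations. \citet{mes} study a minimizer $\widehat\Omega$ of
\begin{equation}\label{eq:F}
F(\Omega)=\|\widehat\Theta-\omega\one_p^\top-\one_p\omega^\top+2\Omega\|_F^2+\lambda\|\Omega^-\|_1
\end{equation}
over symmetric $\Omega\succcurlyeq\epsilon I_p$. Here $\omega=\mathrm{diag}(\Omega)$, $\Omega^-$ is the off-diagonal part of $\Omega$, and $\|\cdot\|_1$ is the entrywise norm.

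To state their main result, let $s$ be the number of nonzero entries of $\Omega^{*-}$, let $d$ be the largest number in one row, and put
\[
\err(\Omega)=\frac{\|[\Omega-\Omega^*]^-\|_F}{\sqrt p}+\|\omega-\omega^*\|_2 .
\]
Suppose the $\log W_j$ are sub-Gaussian, $p\to\infty$, $d/p\to0$, $\log(p)/n\to0$, the eigenvalues of $\Omega^*$ exceed $\epsilon$, and $\lambda=\sqrt{c_1\log(p)/n}$ for a large constant $c_1$. Their Theorem 5.1 bounds $\err(\widehat\Omega)$ by a constant multiple of $\lambda(\sqrt{s/p}+\sqrt p)$, and $\|\widehat\omega-\omega^*\|_2$ by a constant multiple of $\lambda\sqrt p$. Because $s\le p^2$, the two assertions together are equivalent to the existence of a constant $b$ such that
\begin{equation}\label{eq:claim}
\err(\widehat\Omega)\le b\lambda\sqrt p\quad\text{with probability tending to one.}
\end{equation}
Their Theorem 5.2 asserts the analogue of \eqref{eq:claim} for several populations, bounded log abundances, and a group lasso penalty.

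Our aim was a simpler proof of \eqref{eq:claim} at full strength. No such proof exists, because \emph{under these assumptions \eqref{eq:claim} is false}. Theorem~\ref{thm:counter} gives a counterexample to both published theorems in which $n=p$, the log abundances are uniformly bounded, and the smallest eigenvalue of $\Omega^*$ is $\epsilon+1$.

In this article, we therefore prove corrected statements. Under the assumptions above, Theorem~\ref{thm:main} shows that, with probability tending to one,
\[
\err(\widehat\Omega)\le b\lambda\left(\sqrt p+s/p+q\right),
\]
where $q$ counts the variances lying within a fixed distance of $\epsilon$. This gives \eqref{eq:claim} when $s=O(p^{3/2})$ and $q=O(\sqrt p)$, and the restriction on $s$ is sharp. Theorem~\ref{thm:free} shows that the unconstrained minimizer of \eqref{eq:F} satisfies \eqref{eq:claim} with no further condition, so the failure is caused by the constraint. Apart from a standard bound on the entries of $\widehat\Theta-\Theta^*$, both proofs are deterministic and elementary.

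\section{Methodology}

\subsection{Single and multiple population estimators}

One notation covers both published estimators. Given $H$ populations, we regard $(\Omega_{(1)},\dots,\Omega_{(H)})$ as a single $p\times p$ matrix $\Omega$ whose entries $\Omega_{jk}=(\Omega_{(1)jk},\dots,\Omega_{(H)jk})$ lie in $\mathbb R^H$. We treat $\Omega^*$, $\Theta^*$, and $\widehat\Theta$ in the same way. With $|\cdot|$ denoting the Euclidean norm on $\mathbb R^H$, let
\[
\|A\|_1=\sum_{j,k}|A_{jk}|,\qquad \|A\|_F^2=\sum_{j,k}|A_{jk}|^2,\qquad \|A\|_\infty=\max_{j,k}|A_{jk}|,
\]
and define the norms of vectors with entries in $\mathbb R^H$ accordingly. The constraint $\Omega\succcurlyeq\epsilon I_p$ is imposed on every population. Then \eqref{eq:F} is also the group lasso criterion in Theorem 5.2 of \citet{mes}, whose $\gamma$ is our $\lambda$. We write $S=\{(j,k):j\ne k,\ \Omega^*_{jk}\ne0\}$, so that $s=|S|$ and each row contains at most $d$ elements of $S$. The matrix $A_S$ agrees with $A$ on $S$ and is zero elsewhere.

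\subsection{Positive definiteness}

It may be surprising that a constraint satisfied by $\Omega^*$ can do harm, so we describe the mechanism informally. The loss in \eqref{eq:F} does not change when $a\one_p^\top+\one_pa^\top$ is added to $\Omega$. Only the penalty resists such a move, at a price of order $\lambda p\|a\|_1$. Now suppose that shrinking the nonzero covariances, which lowers $F$ by an amount of order $\lambda^2s$, pushes one eigenvalue below $\epsilon$. The estimator can afford to repair this eigenvalue using a vector $a$ with $\|a\|_1$ of order up to $\lambda s/p$. If $a$ is concentrated on a few coordinates, then $\|a\|_2$ is of the same order, and this exceeds $\lambda\sqrt p$ once $s\gg p^{3/2}$.

\subsection{Existing results}

\citet[Section 5.1]{mes} describe their proof as confining the error to a restricted set and then establishing restricted strong convexity there, in the framework of \citet{negahban}. We work from their statements and this description, and do not try to locate the step of their appendix that fails. Our proof needs no restricted set. Instead of comparing $\widehat\Omega$ with $\Omega^*$, we compare it with $\Omega^*$ after refitting the diagonal by least squares. The noise then no longer interacts with the unpenalized diagonal, and a three-line calculation gives a lower bound on $F$ that holds for every symmetric matrix.

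The ingredients have precedents. The formula for the refitted diagonal is that in Proposition 1 of \citet{mes}, and the associated projection is a zero-diagonal version of the orthogonal decomposition in Proposition 1 of \citet{cao}. Projecting out unpenalized coefficients is familiar from regression with outliers \citep{she}. The closest antecedent of our key inequality \eqref{eq:key} is the entrywise $L_1$ contraction of \citet{hsu} for sparse plus low-rank decompositions, which builds on \citet{chandra}. We combine it with the usual basic inequality for the lasso \citep{bvdg}. The proof of Theorem~\ref{thm:free} is a primal-dual witness argument \citep{wainwright}. We derive each of these steps directly.

When $\log W$ is observed, \citet{xue} obtain Frobenius error of order $\lambda\sqrt{s+p}$ under the same constraint; their loss, unlike that in \eqref{eq:F}, has no flat directions. \citet{alghattas} shows, for constrained least squares in a different model, that tightening a correctly specified constraint can increase risk. We know of no earlier correction or alternative proof of the bounds considered here.

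\section{Statistical properties}

\subsection{Asymptotics for constrained estimator}

Let $n$ be the smallest of the sample sizes $n_{(h)}$, and let $\varphi$ be the smallest eigenvalue among the $\Omega^*_{(h)}$. We use four assumptions.
\begin{itemize}
\item[] \textbf{A1.} (Sub-Gaussian log abundances). The observations are independent, and identically distributed within each population. Every centered log abundance has sub-Gaussian norm at most a fixed $K$.
\item[] \textbf{A2.} (Row-wise sparsity). $d/p\to0$.
\item[] \textbf{A3.} (Growth of $n$, $p$, and $H$). $p\to\infty$ and $(H+\log p)/n\to0$.
\item[] \textbf{A4.} (Tuning parameters). $0\le\epsilon<\varphi$, $\lambda\to0$, and $\lambda\ge c_0K^2\sqrt{(H+\log p)/n}$, where $c_0$ is a sufficiently large absolute constant.
\end{itemize}
The hypotheses of Theorem 5.1 of \citet{mes}, with sub-Gaussianity understood uniformly as usual, imply \textbf{A1}--\textbf{A4} with $H=1$. So do those of their Theorem 5.2, for general $H$, when the populations are sampled independently and the bound $L$ on the log abundances is fixed. Indeed, in their notation $n\ge\pi N$ and $\gamma=\sqrt{c_2L^4H/(\pi N)}+\sqrt{c_2\log(p)/(\pi N)}$, and $c_2$ can be taken large in terms of $L$. We do not treat growing $L$.

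Our first theorem is the corrected bound. All proofs are in the Appendix.

\begin{thm}\label{thm:main}
Suppose \textbf{A1}--\textbf{A4} hold, and fix $\eta>0$. If $\varphi-\epsilon\ge\lambda$, let $q=0$. Otherwise, let $q$ be the number of indices $j$ with $\min_h\Omega^*_{(h)jj}<\epsilon+\eta$. Put $t=s+pq$. There is a constant $b$, depending only on $K$ and $\eta$, such that with probability tending to one every constrained minimizer satisfies
\[
\|[\widehat\Omega-\Omega^*]^-\|_1\le b\lambda t,\qquad
\|[\widehat\Omega-\Omega^*]^-\|_F\le b\lambda\Bigl(\sqrt t+\frac t{\sqrt p}\Bigr),\qquad
\err(\widehat\Omega)\le b\lambda\Bigl(\sqrt p+\frac tp\Bigr).
\]
In particular, \eqref{eq:claim} holds if $s=O(p^{3/2})$ and $q=O(\sqrt p)$.
\end{thm}

If the variances exceed $\epsilon$ by a constant, we may take $q=0$, however close $\varphi$ is to $\epsilon$. The theorem also separates the off-diagonal error from the diagonal error. When $q=0$ and $s=O(p)$, the former is $O(\lambda\sqrt s)$, a rate which \citet{mes} suggest but do not establish.

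\subsection{Asymptotics for unconstrained estimator}

Without the constraint, the published rate and the suggested off-diagonal rate both hold throughout the range allowed by \textbf{A2}.

\begin{thm}\label{thm:free}
Suppose \textbf{A1}--\textbf{A4} hold. With probability tending to one, $F$ has a unique minimizer $\check\Omega$ over all symmetric matrices, $\check\Omega^-$ vanishes outside $S$, and $\|\check\Omega-\Omega^*\|_\infty\le\lambda/4$. Consequently,
\[
\|[\check\Omega-\Omega^*]^-\|_F\le\lambda\sqrt s/4,\qquad \err(\check\Omega)\le\lambda\sqrt p/2 .
\]
On the same event, $\widehat\Omega=\check\Omega$ whenever $\check\Omega\succcurlyeq\epsilon I_p$, and this is so if $\varphi-\epsilon\ge(d+1)\lambda/4$.
\end{thm}

\subsection{Lower bounds for constrained estimator}

Finally, we show that the term $s/p$ reflects the actual behavior of $\widehat\Omega$.

\begin{thm}\label{thm:counter}
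Let $H=1$ and fix $\epsilon\ge0$. In each of the following cases there are distributions with $|\log W_j|\le3+\sqrt{1+\epsilon}$, $\varphi>\epsilon$, and $\min_j\Omega^*_{jj}\ge\epsilon+1$, satisfying \textbf{A1}--\textbf{A3} and having the listed properties. The lower bounds hold for every constrained minimizer, with probability tending to one, whenever $\lambda$ satisfies \textbf{A4} and $\lambda=O(\sqrt{\log(p)/n})$.
\begin{itemize}
\item[(a)] We have $n=p$, $\varphi=\epsilon+1$, and $\|\widehat\omega-\omega^*\|_2\ge p^{1/15}\lambda\sqrt p/9$.
\item[(b)] Given integers $m$ with $p^{3/4}\le m=o(p)$ and numbers $\ell\to\infty$ with $\ell\le\log p$, we have $n=p^8$, $s\sim4m^2$, and $\|\widehat\omega-\omega^*\|_2\ge\lambda s/(40\ell p)$.
\end{itemize}
\end{thm}

Part (a) contradicts Theorem 5.1 of \citet{mes} for every sufficiently large $c_1$. Since the log abundances are bounded, it also contradicts their Theorem 5.2 with $H=1$. In part (b), $\ell$ may diverge arbitrarily slowly. Hence $s/p$ in Theorem~\ref{thm:main} cannot be replaced by a term of smaller order, and \eqref{eq:claim} can fail at every order of sparsity with $p^{3/2}\ll s\ll p^2$.

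\section{Discussion}

The software of \citet{mes} computes $\check\Omega$ first and imposes the constraint only if it is violated. Under our assumptions, their rate is valid when this first stage suffices. When it does not, the constraint can concentrate a large error on a small fraction of the variances.

Two questions remain. We do not know whether the term $q$ in Theorem~\ref{thm:main} is necessary. Also, the largest eigenvalue of $\Omega^*$ diverges in our counterexamples, as the published assumptions permit, and we have not determined whether bounding it restores \eqref{eq:claim}.

\appendix
\section{Proofs}

\subsection{Preliminaries}

Let $E=\widehat\Theta-\Theta^*$. We begin with the standard concentration bound.

\begin{lemma}\label{lem:noise}
Under \textbf{A1}, \textbf{A3}, and \textbf{A4}, $\|E\|_\infty\le\lambda/40$ with probability tending to one.
\end{lemma}

\begin{proof}
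For independent centered variables $\xi_i$ with sub-exponential norms at most $K'$, Bernstein's inequality \citep[Theorem 2.8.2]{vershynin} states that
\[
P\Bigl(\Bigl|\sum_ia_i\xi_i\Bigr|\ge K'x\Bigr)\le2\exp\{-c\min(x^2/\|a\|_2^2,\ x/\|a\|_\infty)\}
\]
for an absolute $c>0$. Index such variables as $\xi_{hi}$, $i\le n_{(h)}$, and let $\bar\xi\in\mathbb R^H$ be the vector of their $H$ sample means. Put $\rho=\sqrt{(H+\log p)/n}$, which is eventually at most one. Apply the inequality with $a_{hi}=v_h/n_{(h)}$, for each $v$ in a $1/2$-net of the unit sphere having at most $5^H$ points \citep[Corollary 4.2.13]{vershynin}. Since $\|a\|_2^2$ and $\|a\|_\infty$ are at most $1/n$, we get $|\bar\xi|\le CK'\rho$ with probability at least $1-2p^{-3}$, for an absolute $C$.

Fix $j\ne k$, and let $z_{hi}$ be the observed values of $\log(X_j/X_k)$ minus their expectations. The variables $\xi_{hi}=z_{hi}^2-\mathbb Ez_{hi}^2$ and $z_{hi}$ have sub-exponential norms $O(K^2)$ and $O(K)$, and $E_{(h)jk}=\bar\xi_h-\bar z_h^2$. Thus $|E_{jk}|\le|\bar\xi|+|\bar z|^2=O(K^2\rho)$ for all pairs simultaneously, with probability at least $1-4/p$.
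\end{proof}

From now on we assume $\|E\|_\infty\le\lambda/40$, $p\ge10$, and $d\le p/32$.

Let $\mathcal H$ be the space of symmetric matrices with zero diagonal and entries in $\mathbb R^H$. For a vector $a$, define $a^\oplus\in\mathcal H$ by $a^\oplus_{jk}=a_j+a_k$ for $j\ne k$. Since $\|a^\oplus\|_F^2=2(p-2)\|a\|_2^2+2|\sum_ja_j|^2$,
\begin{equation}\label{eq:plus}
p\|a\|_2^2\le\|a^\oplus\|_F^2\le4p\|a\|_2^2 .
\end{equation}
For $A\in\mathcal H$ with row sums $R_j$, define
\[
u(A)_j=\frac1{p-2}\Bigl(R_j-\frac{\sum_kR_k}{2(p-1)}\Bigr),\qquad A^\circ=A-u(A)^\oplus .
\]
The $j$th row of $u(A)^\oplus$ sums to $(p-2)u(A)_j+\sum_ku(A)_k=R_j$. Hence $A^\circ$ has zero row sums and is orthogonal to every $a^\oplus$, so $A\mapsto A^\circ$ is an orthogonal projection. Because $\{1+p/(2p-2)\}/(p-2)\le2/p$ for $p\ge10$, the triangle inequality gives
\begin{equation}\label{eq:u}
\|u(A)\|_1\le\frac2p\|A\|_1,\qquad \|u(A)\|_\infty\le\frac2p\max_j\sum_k|A_{jk}| .
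\end{equation}
In particular, $\|A^\circ\|_\infty\le5\|A\|_\infty$. With $e=u(E)$, we have $\|e\|_\infty\le\lambda/20$ and $\|E^\circ\|_\infty\le\lambda/8$.

\subsection{Proof of Theorem \ref{thm:main}}

Let $\widetilde\Omega=\Omega^*+\Diag(e)$ and $G(\Omega)=F(\Omega)-F(\widetilde\Omega)$. We parametrize a symmetric $\Omega$ by
\[
Y=[\Omega-\Omega^*]^-,\qquad w=\omega-\omega^*-e-2u(Y),
\]
so that $\widetilde\Omega$ corresponds to $Y=0$, $w=0$. The residual in \eqref{eq:F} is $E-(\omega-\omega^*)^\oplus+2Y=E^\circ+2Y^\circ-w^\oplus$. By orthogonality,
\begin{equation}\label{eq:G}
G(\Omega)=\|w^\oplus\|_F^2+4\|Y^\circ\|_F^2+4\langle E^\circ,Y\rangle+\lambda\bigl(\|\Omega^{*-}+Y\|_1-\|\Omega^{*-}\|_1\bigr).
\end{equation}

\begin{lemma}\label{lem:growth}
Every symmetric $\Omega$ satisfies $\ p\|w\|_2^2+3\|Y^\circ\|_F^2+\frac\lambda4\|Y\|_1\le G(\Omega)+\lambda^2s$.
\end{lemma}

\begin{proof}
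The third term of \eqref{eq:G} is at least $-\frac\lambda2\|Y\|_1$, and the fourth is at least $\lambda\|Y\|_1-2\lambda\|Y_S\|_1$. From $Y=Y^\circ+u(Y)^\oplus$ and \eqref{eq:u},
\begin{equation}\label{eq:key}
\|Y_S\|_1\le\sqrt s\,\|Y^\circ\|_F+2d\|u(Y)\|_1\le\sqrt s\,\|Y^\circ\|_F+\tfrac18\|Y\|_1 .
\end{equation}
Now use $2\lambda\sqrt s\,\|Y^\circ\|_F\le\|Y^\circ\|_F^2+\lambda^2s$ and \eqref{eq:plus}.
\end{proof}

The lemma shows that $F$ is coercive, so minimizers exist. We claim that $G(\widehat\Omega)\le C\lambda^2t$ for a constant $C=C(K,\eta)$. If $\varphi-\epsilon\ge\lambda$, then $\widetilde\Omega$ is feasible and $G(\widehat\Omega)\le0$.

Otherwise we adjust the diagonal by rescaling. Let $a$ be $e$ with the $q$ exceptional coordinates set to zero. In population $h$, put
\[
B=\Omega^*_{(h)}-\epsilon I_p,\qquad D_j=\sqrt{1+a_{(h)j}/B_{jj}},\qquad \Omega'_{(h)}=\epsilon I_p+\Diag(D)\,B\Diag(D).
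\]
This is well defined once $\lambda\le\eta$. The matrix $\Omega'$ is feasible and has diagonal $\omega^*+a$. Since $D_jD_k$ lies between $D_j^2$ and $D_k^2$, its coordinates $(Y',w')$ satisfy
\[
|Y'_{(h)jk}|=|B_{jk}|\,|D_jD_k-1|\le|B_{jk}|\,(|a_{(h)j}|+|a_{(h)k}|)/\eta .
\]
As $|B_{jk}|=O(K^2)$, the matrix $Y'$ is supported on $S$ with $\|Y'\|_\infty=O(\lambda)$. Also, $\|w'^\oplus\|_F\le2\sqrt p\,\|a-e\|_2+2\|Y'\|_F=O(\lambda\sqrt t)$. Every term of \eqref{eq:G} is therefore $O(\lambda^2t)$ at $\Omega'$, which proves the claim.

At $\widehat\Omega$, Lemma~\ref{lem:growth} now gives
\[
\|w\|_2=O(\lambda\sqrt{t/p}),\qquad \|Y^\circ\|_F=O(\lambda\sqrt t),\qquad \|Y\|_1=O(\lambda t),
\]
and \eqref{eq:u} gives $\|u(Y)\|_2\le\|u(Y)\|_1=O(\lambda t/p)$. The theorem follows from $t\le2p^2$ and
\[
\|Y\|_F\le\|Y^\circ\|_F+2\sqrt p\,\|u(Y)\|_2,\qquad
\|\widehat\omega-\omega^*\|_2\le\lambda\sqrt p/20+\|w\|_2+2\|u(Y)\|_2 .
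\]
\qed

\subsection{Proof of Theorem \ref{thm:free}}

Without the constraint, \eqref{eq:G} is minimized in $w$ exactly at $w=0$. Call the remaining function $\Phi(Y)$. By \eqref{eq:u}, every $V\in\mathcal H$ supported on $S$ satisfies
\begin{equation}\label{eq:sup}
\|V-V^\circ\|_\infty\le(4d/p)\|V\|_\infty\le\|V\|_\infty/8 .
\end{equation}
Let $Y$ minimize $\Phi$ among matrices supported on $S$. The gradient of the smooth part of $\Phi$ is $8Y^\circ+4E^\circ$. By optimality, its entries on $S$ have norm at most $\lambda$, so $|Y^\circ_{jk}|\le3\lambda/16$ there. Then \eqref{eq:sup} gives $\|Y\|_\infty\le3\lambda/14\le\lambda/4$. Outside $S$, \eqref{eq:sup} gives $|Y^\circ_{jk}|\le\lambda/32$, so the entries of the gradient have norm at most $3\lambda/4$. Together with optimality on $S$, this yields
\[
\Phi(Y+V)-\Phi(Y)\ge4\|V^\circ\|_F^2+\tfrac\lambda4\|V_{S^c}\|_1\qquad\text{for all }V\in\mathcal H .
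\]
By \eqref{eq:sup}, the right side vanishes only at $V=0$. Thus $Y$ is the unique global minimizer. For the diagonal, $\|\check\omega-\omega^*\|_\infty=\|e+2u(Y)\|_\infty\le\lambda/20+\lambda/32\le\lambda/4$. Finally, each $\check\Omega_{(h)}-\Omega^*_{(h)}$ has at most $d+1$ nonzero entries per row, so its spectral norm is at most $(d+1)\lambda/4$. \qed

\subsection{Proof of Theorem \ref{thm:counter}}

\paragraph{The distributions.} Choose parameters as follows:
\begin{align*}
\text{(a)}\quad&m=\lfloor p/\log p\rfloor,&&r=\lceil p^{5/6}\rceil,&&\kappa=p^{-3/20},&&g=1;\\
\text{(b)}\quad&m\text{ as given},&&r=1,&&\kappa=\ell p/m^2,&&g=p^{-7/2}.
\end{align*}
Since $\lambda\asymp\sqrt{\log(p)/n}$, in both cases $m=o(p)$, $\kappa\to0$, and, for large $p$,
\begin{equation}\label{eq:par}
\frac{pr}\kappa=o(m^2),\qquad \frac{\lambda p}{r\kappa^2}\to0,\qquad \frac{\kappa^2}r\le\frac1m,\qquad \lambda\le g=o(\lambda m).
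\end{equation}
Partition the indices into $M=O(p/r)$ blocks $J_1,\dots,J_M$. The first two have size $m$ and the others have size $r$, except that the last may be smaller. Let $f_i$ ($i\ne2$) and $\zeta_1,\dots,\zeta_p$ be independent uniform signs, and set
\[
f_2=2f_1+\kappa f_3,\qquad \log W_j=f_i+\sqrt{\epsilon+g}\,\zeta_j\quad(j\in J_i).
\]
With $\Pi$ the $p\times M$ block membership matrix and $\Sigma=\mathrm{Cov}(f)$,
\[
\Omega^*=(\epsilon+g)I_p+\Pi\Sigma\Pi^\top,\qquad \Sigma\nu=0\quad\text{for }\nu=(2,-1,\kappa,0,\dots,0)^\top .
\]
Thus $\varphi=\epsilon+g$, and the stated bounds on the log abundances and variances hold. Let $T=J_1\cup J_2$, let $U$ be the set of off-diagonal pairs in $T\times T$, and let $Z$ be the indicator matrix of $U$. Then $\Omega^*_{jk}\ge1$ on $U$, $|S\setminus U|\le2pr=o(m^2)$, $s\sim4m^2$, and $d\le2m+r=O(m)$. Both parts of the theorem will follow from
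\begin{equation}\label{eq:goal}
\|\widehat\omega-\omega^*\|_2\ge\frac{\lambda\sqrt r}{9\kappa}.
\end{equation}

By boundedness, $\mathbb EE_{jk}^2=O(1/n)$ uniformly. Each $E^\circ_{jk}$ is a linear combination of entries of $E$ whose coefficients have absolute sum at most $5$, so $\mathbb E\|E^\circ_U\|_F^2=O(m^2/n)$. By Markov's inequality, we may further restrict to the event $\|E^\circ_U\|_F\le\lambda m(\log p)^{-1/4}$. The rest of the proof is deterministic. Put $\tau=\lambda/8$.

\paragraph{Step 1: a feasible matrix with small objective.} Let
\[
\Omega'=\widetilde\Omega-\tau Z+\frac\tau\kappa\bigl(\one_{J_3}\one_p^\top+\one_p\one_{J_3}^\top\bigr).
\]
Then $\Omega'-\epsilon I_p=\Diag(g\one_p+e+\tau\one_T)+\Pi(\Sigma+\tau Q)\Pi^\top$, where $Q$ is the symmetric matrix with
\[
y^\top Qy=-(y_1+y_2)^2+2\kappa^{-1}y_3\sum_iy_i .
\]
The diagonal summand is nonnegative because $g\ge\lambda$. For the other, we argue as in Finsler's lemma. We have $\nu^\top Q\nu=1+2\kappa\ge1$ and $\|\nu\|_2\le3$, and the spectral norm of $Q$ is at most $\beta=2+2\sqrt M/\kappa$. Write any $y\in\mathbb R^M$ as $c\nu+z$ with $z_2=0$. Then $y^\top\Sigma y=\|z\|_2^2$, while
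\[
y^\top Qy\ge c^2-6\beta|c|\,\|z\|_2-\beta\|z\|_2^2\ge-(9\beta^2+\beta)\|z\|_2^2 .
\]
By \eqref{eq:par}, $\tau\beta^2\to0$, so $\Omega'$ is feasible for large $p$.

The last summand in the definition of $\Omega'$ does not affect the residual, which is $E^\circ-2\tau Z$. It adds at most $2\lambda\tau pr/\kappa$ to the penalty. Therefore
\begin{equation}\label{eq:upper}
\begin{split}
G(\widehat\Omega)\le G(\Omega')&\le4\tau^2|U|-4\tau\langle E^\circ,Z\rangle-\lambda\tau|U|+2\lambda\tau pr/\kappa\\
&=-4\tau^2|U|+o(\lambda^2m^2).
\end{split}
\end{equation}

\paragraph{Step 2: the minimizer shrinks the entries in $U$.} Let $(Y,w)$ be the coordinates of $\widehat\Omega$, and write $u=u(Y)$. Since $G(\widehat\Omega)\le0$, Lemma~\ref{lem:growth} and \eqref{eq:u} give
\begin{equation}\label{eq:apriori}
\|w\|_2=O(\lambda m/\sqrt p),\qquad \|Y^\circ\|_F=O(\lambda m),\qquad \|u\|_1=O(\lambda m^2/p).
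\end{equation}
Hence $\|(Y-Y^\circ)_S\|_1\le2d\|u\|_1=o(\lambda m^2)$ and $\|Y^\circ_{S\setminus U}\|_1\le\sqrt{2pr}\,\|Y^\circ\|_F=o(\lambda m^2)$.

Consider the last two terms of \eqref{eq:G} entry by entry. Pairs outside $S$ contribute a nonnegative amount. Pairs in $S\setminus U$ contribute at least $-\frac32\lambda\|Y_{S\setminus U}\|_1=-o(\lambda^2m^2)$. Pairs in $U$ contribute at least $\langle4E^\circ_U+\lambda Z,Y\rangle=\lambda\langle Z,Y^\circ\rangle+o(\lambda^2m^2)$. Completing the square,
\[
G(\widehat\Omega)\ge4\|Y^\circ+\tau Z\|_F^2-4\tau^2|U|-o(\lambda^2m^2).
\]
Comparison with \eqref{eq:upper} shows that $\|Y^\circ+\tau Z\|_F=o(\lambda m)$.

\paragraph{Step 3: feasibility forces a large diagonal error.} Let $x\in\mathbb R^p$ equal $\nu_i/|J_i|$ on $J_i$. Then
\[
\Pi^\top x=\nu,\qquad \one_p^\top x=1+\kappa,\qquad \|x\|_2^2\le6/m,\qquad x^\top Zx=1-5/m .
\]
Because $\widehat\Omega-\Omega^*=\Diag(e+w)+Y^\circ+u\one_p^\top+\one_pu^\top$,
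\[
0\le x^\top(\widehat\Omega-\epsilon I_p)x=\sum_j(g+e_j+w_j)x_j^2+x^\top Y^\circ x+2(1+\kappa)x^\top u .
\]
The first term on the right is $o(\lambda)$ by \eqref{eq:par} and \eqref{eq:apriori}. The second is $-\tau+o(\lambda)$ by Step 2. Thus $2x^\top u\ge\tau-o(\lambda)$.

Let $v=(\kappa/r)\one_{J_3}$ be the part of $x$ supported on $J_3$. By \eqref{eq:apriori},
\[
|(x-v)^\top u|\le2\|u\|_1/m=o(\lambda),\qquad |v^\top(e+w)|\le\kappa\lambda+\|w\|_2/\sqrt m=o(\lambda).
\]
It follows that $v^\top(\widehat\omega-\omega^*)=v^\top(e+w+2u)\ge\lambda/8-o(\lambda)$. Since $\|v\|_2=\kappa/\sqrt r$, the Cauchy--Schwarz inequality gives \eqref{eq:goal} for large $p$. \qed

\end{document}
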